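\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{tcolorbox}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Simple MPEC with a Nonconvex Objective:\\ The Cost of Avoiding the Dual Gap Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dempe, Dinh, Dutta and Pandit gave two proximal penalization schemes for minimizing a convex function over the solutions of a monotone variational inequality. One uses the dual gap function and the other uses the monotone map directly. We determine how far their convergence theorems extend to weakly convex objectives, when the feasible set is compact and the lower level has H\"olderian growth of order $q>1$. Under their hypotheses on the parameters, the dual gap scheme always has convergent objective values and only stationary cluster points. The direct scheme has this property on all such problems if and only if its penalty parameters satisfy $\sum_k\ve_k^{q/(q-1)}<\infty$. Necessity comes from an example in $\R^9$ with a concave quadratic objective, a continuous monotone plus map, exact proximal steps and an open set of starting points.
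\end{abstract}

\section{Introduction}

Let $C\subset\R^n$ be nonempty, compact and convex, and let $F:\R^n\to\R^n$ be continuous and monotone. The simple MPEC problem (SMPEC) is
\[
\min f(x)\quad\mbox{subject to}\quad x\in S_0:=\{x\in C:\la F(x),p-x\ra\ge0\ \ \forall p\in C\}.
\]
The set $S_0$ is nonempty, compact and convex. The dual gap function
\[
g_D(x)=\max_{p\in C}\la F(p),x-p\ra
\]
is convex and nonnegative on $C$, and its zeros in $C$ are the points of $S_0$. So (SMPEC) is a case of the simple bilevel problem (SBP), in which $S_0=\mbox{argmin}_C\,g$ for a convex function $g:\R^n\to\R$.

Dempe, Dinh, Dutta and Pandit \cite{DDDP} study two algorithms, both driven by penalty parameters $\ve_k\downarrow0$ with $\sum\ve_k=\infty$. The first takes inexact proximal steps on $g+\ve_kf$. With $g=g_D$ we call it the \emph{dual gap scheme}. The second, the \emph{direct scheme}, takes such steps on $F+\ve_k\partial f$. For convex $f$ they prove that both approach the solution set. In the second theorem $F$ is also assumed to be monotone plus, which means that $\la F(x)-F(x'),x-x'\ra=0$ forces $F(x)=F(x')$. They view this assumption as the price of working without $g_D$. Their conditions on the parameters do not distinguish the two schemes.

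We show that the schemes need different parameters once $f$ is allowed to be nonconvex. Throughout, $f:\R^n\to\R$ is \emph{weakly convex}, that is, $f+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\ge0$. This covers the sum of a convex function and a function with Lipschitz gradient. For $\eta\ge0$ put
\begin{align*}
\partial_\eta f(x)&=\{u: f(p)\ge f(x)+\la u,p-x\ra-\tfrac\ell2\|p-x\|^2-\eta\ \ \forall p\in\R^n\},\\
N_C^\eta(x)&=\{v:\la v,p-x\ra\le\eta\ \ \forall p\in C\}.
\end{align*}
For $g+\ve f$ we use the modulus $\ve\ell$. When $\ell=0$ these are the objects used in \cite{DDDP}. A point $x\in S_0$ is \emph{stationary} if $0\in\partial_0f(x)+N_{S_0}(x)$, and $S_*$ is the set of stationary points. We call a sequence $\{x_k\}$ \emph{successful} if
\[
f(x_k)\ \mbox{converges}\quad\mbox{and}\quad d(x_k,S_*)\to0 .
\]
For convex $f$ this is the conclusion of Theorems 2.1 and 4.1 in \cite{DDDP}.

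Let $P$ be the projection onto $S_0$ and let $d(x)=d(x,S_0)$. Fix $q>1$ and put $q^*=q/(q-1)$. Our growth condition is

\medskip
\noindent$(H_q)$\quad There is $\kappa>0$ with $\la F(x),x-Px\ra\ge\kappa\,d(x)^q$ for all $x\in C$.
\medskip

\noindent For $F=\nabla g$ this is equivalent, up to the constant, to the usual H\"olderian error bound $g-\min_Cg\ge\kappa d^q$. Under $(H_q)$ and the parameter hypotheses of \cite{DDDP}, recalled in Section 2, we prove the following.
\begin{enumerate}
\item Every sequence of the dual gap scheme is successful. So is every sequence of the direct scheme if $F$ is a gradient (Theorem \ref{gap}).
\item Every sequence of the direct scheme is successful if $\sum\ve_k^{q^*}<\infty$. The monotone plus property is not needed (Theorem \ref{direct}).
\item For every choice of parameters with $\sum\ve_k^{q^*}=\infty$, the direct scheme fails on a problem with a monotone plus map: $f(x_k)$ has no limit and some cluster point is not stationary (Theorem \ref{main}).
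\end{enumerate}
The third statement is the main one. Up to scaling $f$ and $F$, one problem for each $q$ serves for all these parameters, and its objective is $-\frac12\|x\|^2$. Thus for $\ve_k=(k+1)^{-a}$ with $0<a\le1$, the dual gap scheme is always reliable, while the direct scheme is reliable exactly when $a>1-1/q$.

The summability condition has a history in the convex case. Under growth of order $q$ it is the standard way to verify the condition of Attouch and Czarnecki \cite{AC}, which gives convergence to a single solution; see \cite{BCCH}. With convex data it is not needed for approaching the solution set \cite{Cabot,DDDP}.

Work on nonconvex upper levels is more recent. Samadi and Yousefian \cite{SY} and Samadi, Burbano and Yousefian \cite{SBY} approximate the projection onto $S_0$ in an inner loop. Cao et al.\ \cite{Cao} treat smooth unconstrained lower levels with a different notion of stationarity. Closest to our setting, Merchav and Sabach \cite{MS} analyse a single-loop method whose lower level is a convex minimization problem. Under growth of order $q$ they obtain a stationarity residual $O(k^{-1/(2q)})$ at a selected iterate. Our results concern the whole sequence. We know of no earlier necessary and sufficient condition on $\ve_k$ in this setting, and of no earlier separation of the two schemes in this respect.

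Stationarity of all cluster points of a perturbed descent method is usually derived from a Sard condition \cite{BHS}. Such a condition can fail, as Whitney \cite{Whitney} showed, and R\'ios-Zertuche \cite{RZ} used its failure to build pathological subgradient sequences. Our example belongs to this line. The added difficulty is that the perturbation must come from one fixed monotone map with prescribed growth, and must act at the fastest rate that this growth permits.

We need one tool besides convex analysis, namely Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein}. Let $B\subset\R^n$ be bounded. Suppose that $\varphi:B\to\R$ and a Lipschitz map $N:B\to\R^n$ satisfy, for some constant $K$,
\begin{equation}\label{whitney}
|\varphi(y')-\varphi(y)-\la N(y),y'-y\ra|\le K\|y'-y\|^2\qquad\forall y,y'\in B.
\end{equation}
Then $\varphi$ extends to a function on $\R^n$ whose gradient is Lipschitz and equals $N$ on $B$. We also use that a Lipschitz map on $B$ has a Lipschitz extension to $\R^n$.

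Section 2 states the algorithms, proves two lemmas common to both and treats the dual gap scheme. Section 3 gives the sufficient condition for the direct scheme. Section 4 contains the example.

\section{Simple bilevel algorithm and the dual gap function}

We recall the two algorithms of \cite{DDDP}. In both, $\eta_k^1,\eta_k^2\ge0$ and $\eta_k^1+\eta_k^2\le\eta_k$. For (SBP) we normalize $\min_Cg=0$.

\begin{tcolorbox}
\noindent{\bf Algorithm A (for SBP; the dual gap scheme if $g=g_D$)}

Start from $x_0\in C$. At step $k$ find $x_{k+1}\in C$ with
\[
\frac{x_k-x_{k+1}}{\lambda_k}\in\partial_{\eta_k^1}(g+\ve_kf)(x_{k+1})+N_C^{\eta_k^2}(x_{k+1}).
\]
\noindent{\bf Algorithm B (the direct scheme for SMPEC)}

Start from $x_0\in C$. At step $k$ find $x_{k+1}\in C$ with
\[
\frac{x_k-x_{k+1}}{\lambda_k}\in F(x_{k+1})+\ve_k\partial_{\eta_k^1}f(x_{k+1})+N_C^{\eta_k^2}(x_{k+1}).
\]
\end{tcolorbox}

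\noindent The following hypotheses are in force in the whole article.

\medskip
$(H_\ve)$ $\ve_k>0$ is nonincreasing, $\ve_k\to0$ and $\sum\ve_k=\infty$.

$(H_\lambda)$ $0<\underline\lambda\le\lambda_k\le\overline\lambda<\infty$.

$(H_\eta)$ $\sum\eta_k<\infty$.
\medskip

Put $\Gamma(x,p)=g(p)-g(x)$ for Algorithm A and $\Gamma(x,p)=\la F(x),p-x\ra$ for Algorithm B. In both cases $\Gamma(x,p)\le0$ for $x\in C$ and $p\in S_0$. Take the inner product of the step with $p-x_{k+1}$. Once $\ve_k\le1$, this gives for all $p\in C$
\begin{multline}\label{basic}
\la x_{k+1}-x_k,x_{k+1}-p\ra\le\lambda_k\Gamma(x_{k+1},p)+\lambda_k\eta_k\\
+\lambda_k\ve_k\Big[f(p)-f(x_{k+1})+\tfrac\ell2\|p-x_{k+1}\|^2\Big].
\end{multline}
This inequality is all that Sections 2 and 3 use about the iterates. Write $d_k=d(x_k)$ and $\Delta_k=\|x_{k+1}-x_k\|$. The left side of \eqref{basic} equals
\[
\tfrac12\big(\|x_{k+1}-p\|^2-\|x_k-p\|^2+\Delta_k^2\big).
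\]

\begin{Lemma}\label{feas}
For both algorithms, $d_k\to0$ and $\Delta_k\to0$.
\end{Lemma}

\begin{proof}
Taking $p=Px_k$ in \eqref{basic} gives $d_{k+1}^2+\Delta_k^2\le d_k^2+o(1)$. Choose a subsequence along which $d_{k+1}\to\limsup_jd_j$ and $x_{k+1}\to\bar x$. Along it $\Delta_k\to0$, so \eqref{basic} yields $\Gamma(\bar x,p)\ge0$ for all $p\in C$. Hence $\bar x\in S_0$ and $\limsup_jd_j=0$. The first inequality now gives $\Delta_k\to0$ for the whole sequence.
\end{proof}

As in Davis and Drusvyatskiy \cite{DD}, we measure progress by a Moreau envelope. Let $\alpha=2\ell+2$ and
\[
V(x)=\min_{p\in S_0}\Big\{f(p)+\frac\alpha2\|p-x\|^2\Big\}.
\]
The minimizer $\hat x$ is unique and continuous in $x$. We have $\hat x=x$ exactly when $x\in S_*$, and then $V(x)=f(x)$. Put $R_k=\|\hat x_k-x_k\|$. Let $L$ be a common Lipschitz constant on $C$ of the functions $f+\frac\alpha2\|\cdot-x\|^2$ with $x\in C$.

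\begin{Lemma}\label{env}
For both algorithms and all large $k$,
\begin{equation}\label{descent}
V(x_{k+1})\le V(x_k)+\alpha\lambda_k\big[\ve_k(Ld_{k+1}-R_k^2)+\eta_k\big].
\end{equation}
If $V(x_k)$ converges, then $\{x_k\}$ is successful. If it does not, then the values of $f$ at stationary cluster points of $\{x_k\}$ contain an open interval, and so $f(x_k)$ has no limit.
\end{Lemma}

\begin{proof}
Let $p=\hat x_k$. Then
\[
V(x_{k+1})-V(x_k)\le\tfrac\alpha2\big(\|x_{k+1}-p\|^2-\|x_k-p\|^2\big).
\]
Comparing $p$ with $Px_{k+1}$ in the definition of $V(x_k)$ gives
\[
f(p)+\tfrac\alpha2R_k^2\le f(x_{k+1})+\tfrac\alpha2\Delta_k^2+Ld_{k+1}.
\]
Also $\frac\ell2\|p-x_{k+1}\|^2\le\ell R_k^2+\ell\Delta_k^2$. So the square bracket in \eqref{basic} is at most $Ld_{k+1}-R_k^2+\alpha\Delta_k^2$. This proves \eqref{descent} as soon as $2\alpha\lambda_k\ve_k\le1$.

\noindent{\bf Case (a): $V(x_k)$ converges.} Suppose that a cluster point $\bar x$ is not stationary. By Lemma \ref{feas}, $\bar x\in S_0$. Choose $r,\gamma>0$ such that $\|\hat x-x\|^2\ge2\gamma$ whenever $\|x-\bar x\|\le2r$. Let $i$ be a large index with $\|x_i-\bar x\|\le r$. As long as $\|x_k-\bar x\|\le2r$ for $k\ge i$, we have
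\[
V(x_{k+1})\le V(x_k)-\alpha\gamma\lambda_k\ve_k+\alpha\lambda_k\eta_k .
\]
Since $\sum\lambda_k\ve_k=\infty$, there is a first $j>i$ with $\|x_j-\bar x\|>2r$. Since $V(x_k)$ converges, $\sum_{k=i}^{j-1}\lambda_k\ve_k\to0$ as $i\to\infty$. Summing \eqref{basic} with $p=\bar x$ then gives
\[
3r^2\le\|x_j-\bar x\|^2-\|x_i-\bar x\|^2\le O\Big(\sum_{k=i}^{j-1}\lambda_k(\ve_k+\eta_k)\Big)\to0,
\]
a contradiction. So all cluster points are stationary. As $V=f$ on $S_*$, the sequence $f(x_k)$ converges.

\noindent{\bf Case (b): $V(x_k)$ does not converge.} Let $v$ lie strictly between its lower and upper limits, and put $v_k=V(x_k)+\alpha\sum_{j\ge k}\lambda_j\eta_j$. Infinitely many $k$ satisfy $v_k\le v<v_{k+1}$. Along these indices $R_k^2<Ld_{k+1}\to0$ by \eqref{descent}, and $V(x_k)\to v$ because $\Delta_k\to0$. Any cluster point along them is stationary and has $f$-value $v$.
\end{proof}

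If $f$ is convex, it is constant on $S_*$ and Case (b) cannot occur. For compact $C$ this recovers both theorems of \cite{DDDP}, without the monotone plus assumption. For nonconvex $f$ we must control the term $\ve_kd_{k+1}$ in \eqref{descent}. In Algorithm A we can avoid this term by letting the envelope depend on $k$.

\begin{Theorem}\label{gap}
Let $C$ be compact, $f$ weakly convex and $q>1$, and assume $(H_\ve)$, $(H_\lambda)$ and $(H_\eta)$.
\begin{enumerate}[(i)]
\item If $g\ge\kappa d^q$ on $C$ for some $\kappa>0$, then every sequence of Algorithm A is successful.
\item If $F$ satisfies $(H_q)$, then every sequence of the dual gap scheme is successful.
\item If $F$ satisfies $(H_q)$ and is a gradient, then every sequence of Algorithm B is successful.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) For $t>0$ and $x\in C$ let
\[
V_t(x)=\min_{p\in C}\Big\{tg(p)+f(p)+\frac\alpha2\|p-x\|^2\Big\},
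\]
with minimizer $p_t$. Clearly $V_t\le V$. Using $Pp_t$ in the definition of $V(x)$ gives
\[
tg(p_t)+V(x)-V_t(x)\le Ld(p_t).
\]
With $g\ge\kappa d^q$ this yields $d(p_t)\le(L/\kappa t)^{1/(q-1)}$. Hence $V_t\to V$ uniformly on $C$, and $g(p_t)\le L't^{-q^*}$ with $L'$ independent of $x$ and $t$. For $t'\ge t$ we have $V_{t'}(x)\le V_t(x)+(t'-t)g(p_t)$. Applying this on finer and finer partitions of $[t,t']$, we get
\[
V_{t'}(x)\le V_t(x)+L'\int_t^{t'}u^{-q^*}\,du .
\]
Put $t_k=1/\ve_k$, a nondecreasing sequence. Repeat the proof of \eqref{descent} with $t_kg+f$ in place of $f$ and $C$ in place of $S_0$. The term $\Gamma$ in \eqref{basic} now becomes part of the square bracket. No distance term appears, because $x_{k+1}\in C$. Thus $V_{t_k}(x_{k+1})\le V_{t_k}(x_k)+\alpha\lambda_k\eta_k$ for large $k$, and
\[
V_{t_{k+1}}(x_{k+1})\le V_{t_k}(x_k)+\alpha\lambda_k\eta_k+L'\int_{t_k}^{t_{k+1}}u^{-q^*}\,du .
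\]
The last two terms are summable, since $q^*>1$. The bounded sequence $V_{t_k}(x_k)$ therefore converges. So does $V(x_k)$, and Lemma \ref{env} applies.

(ii) For $x\in C$ let $y=\frac12(x+Px)$. Then $Py=Px$, and
\[
g_D(x)\ge\la F(y),x-y\ra=\la F(y),y-Py\ra\ge2^{-q}\kappa\,d(x)^q .
\]
So (i) applies with $g=g_D$.

(iii) Write $F=\nabla g$ with $g$ convex and $\min_Cg=0$. Integrating $(H_q)$ along $[Px,x]$ gives $g\ge\kappa d^q/q$ on $C$. Since $\la F(x),p-x\ra\le g(p)-g(x)$, the iterates satisfy \eqref{basic} with the function $\Gamma$ of Algorithm A. The proof of (i) applies.
\end{proof}

\section{Direct algorithm for the simple MPEC problem}

When $F$ is not a gradient, the envelope $V_t$ is not available for Algorithm B. We estimate the term $\ve_kd_{k+1}$ instead.

\begin{Theorem}\label{direct}
Let $C$ be compact and $f$ weakly convex, and let $F$ be continuous and monotone and satisfy $(H_q)$ with $q>1$. Assume $(H_\ve)$, $(H_\lambda)$, $(H_\eta)$ and $\sum\ve_k^{q^*}<\infty$. Then every sequence of Algorithm B is successful.
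\end{Theorem}

\begin{proof}
The function $\frac12d^2$ is convex with gradient $x-Px$. Hence \eqref{basic} with $p=Px_{k+1}$ gives, for a constant $L_1$ and all large $k$,
\begin{align*}
\tfrac12d_{k+1}^2-\tfrac12d_k^2&\le\la x_{k+1}-x_k,x_{k+1}-Px_{k+1}\ra\\
&\le\lambda_k\big(-\kappa d_{k+1}^q+L_1\ve_kd_{k+1}+\eta_k\big).
\end{align*}
By Young's inequality, $(L_1+1)\ve_kd_{k+1}\le\kappa d_{k+1}^q+L_2\ve_k^{q^*}$ for a constant $L_2$. Summing, we obtain
\begin{equation}\label{sum}
\sum_{k<N}\ve_kd_{k+1}=O\Big(1+\sum_{k<N}\ve_k^{q^*}\Big).
\end{equation}
The right side is bounded. By \eqref{descent}, $V(x_k)$ converges, and Lemma \ref{env} applies.
\end{proof}

The estimate \eqref{sum} does not use the summability of $\ve_k^{q^*}$. Together with \eqref{descent} it gives
\[
\min_{k<N}R_k^2=O\bigg(\frac{1+\sum_{k<N}\ve_k^{q^*}}{\sum_{k<N}\ve_k}\bigg).
\]
Among the choices $\ve_k=(k+1)^{-a}$, this bound is best at $a=1/q^*$, where it is $O(N^{-1/q}\log N)$. The next section shows that for this very choice the sequence as a whole can fail.

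\section{An example for the simple MPEC algorithm}

The idea is as follows. The iterates stay at a distance $d$ outside a strongly convex solution set, with $d$ at least of order $\ve_k^{1/(q-1)}$. At that distance, monotonicity allows $F$ to be tilted by an angle of order $\sqrt d$. We use the tilt to drive the iterates along a closed fractal curve, smoothed at the scale $\sqrt d$. The smoothed curve has length of order $1/\sqrt d$ and a step has length of order $\ve_k\sqrt d$. So each step covers a fraction $\ve_kd\approx\ve_k^{q^*}$ of a turn. One more coordinate is then forced to jump between two wells during every turn.

We write $a\lesssim b$ if $a\le Kb$ for a constant $K$. Identify $\R^7$ with $\mathbb C^3\times\R$. Let $s(y)$ be the last coordinate of $y\in\R^7$, let $e$ be the last unit vector, and let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^3$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[\frac98,\infty)$. For $t\in\R/\mathbb Z$ and $0<s\le1$ put
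\[
m(t,s)=\Big(\sum_{j\ge0}\chi(2^js)\,2^{-j}\exp(2\pi\mathrm i\,4^jt)\,\mathbf e_{j\bmod3},\ \ s\Big).
\]
Let $M$ be the set of these points. Reusing coordinates cyclically across scales is Assouad's device \cite{Assouad}. The tangent plane of $M$ is spanned by $\tau_1=s\,\partial_tm$ and $\tau_2=\partial_sm$.

\begin{Lemma}\label{surface}
The map $m$ is injective, and $\tau_1,\tau_2$ are bounded and uniformly linearly independent. Let $\tau^1,\tau^2$ be the dual basis of the tangent plane. Then $s\tau_1$, $s\tau_2$, $s\tau^1$ and $s\tau^2$ are Lipschitz functions of $m\in M$.

Moreover, let $m=m(t,s)$ and $m'=m(t',s')$ with $|t-t'|\le\frac12$, and let $\nu$ be orthogonal to the tangent plane at $m$. With $\tau^1,\tau^2$ taken at $m$,
\begin{align}
|t'-t-\la s\tau^1,m'-m\ra|+s\,|s'-s-\la\tau^2,m'-m\ra|&\lesssim\|m'-m\|^2,\label{tang}\\
s\,|\la\nu,m'-m\ra|&\lesssim\|\nu\|\,\|m'-m\|^2.\label{norm}
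\end{align}
\end{Lemma}

\begin{proof}
Only terms with $2^js<\frac98$ occur in the sum, and only those with $2^js>1$ contribute to derivatives in $s$. Hence
\begin{equation}\label{der}
\|\partial_t^a\partial_s^bm\|\lesssim s^{1-2a-b}\qquad(1\le a+b\le2).
\end{equation}
Let $u=|t-t'|\in(0,\frac12]$, and let $j\ge0$ be the largest integer with $4^ju\le\frac12$ and $2^js\le1$. Consider the coordinate $j\bmod3$ of $m(t,s)-m(t',s)$.
\begin{itemize}
\item The term $j$ has modulus $2^{1-j}\sin(\pi4^ju)\ge4\cdot2^ju$.
\item The terms $j-3,j-6,\dots$ contribute at most $\frac{2\pi}7\,2^ju$.
\item The terms $j+3,j+6,\dots$ vanish if $2^{j+1}s>1$. Otherwise $4^ju>\frac18$, and they contribute at most $\frac27\,2^{-j}\le\frac{16}7\,2^ju$.
\end{itemize}
So this coordinate has modulus at least $\frac12\,2^ju$. By the maximality of $j$, we have $2^j\ge\min\{(8u)^{-1/2},(2s)^{-1}\}$. Using $\|\partial_sm\|\lesssim1$ and $|s-s'|\le\|m-m'\|$, we conclude that
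\begin{equation}\label{low}
\min\{\sqrt u,\ u/s\}+|s-s'|\lesssim\|m-m'\|.
\end{equation}
In particular $m$ is injective and $\|\tau_1\|\gtrsim1$. The vectors $\tau_1,\tau_2$ are bounded by \eqref{der}, and their last coordinates are $0$ and $1$. So they are uniformly independent. By \eqref{der}, each of the four fields in the statement has size $O(s)$, $t$-derivative $O(1/s)$ and $s$-derivative $O(1)$. Now fix a small constant $c_0>0$.

\noindent{\bf Case (a): $\|m-m'\|\le c_0s$.} By \eqref{low}, $|s-s'|\le s/2$ and $u\le s^2$. Therefore $u/s+|s-s'|\lesssim\|m-m'\|$. The Lipschitz bounds follow from the mean value inequality. Taylor's formula and \eqref{der} give
\[
m'-m=\frac{t'-t}s\,\tau_1+(s'-s)\tau_2+O\big(\|m'-m\|^2/s\big).
\]
Taking inner products with $s\tau^1$, $s\tau^2$ and $s\nu$ proves \eqref{tang} and \eqref{norm}.

\noindent{\bf Case (b): $\|m-m'\|>c_0s$.} Then $s+s'\lesssim\|m-m'\|$. Also $u\lesssim\|m-m'\|^2$: this is clear if $u\le s^2$, and it follows from \eqref{low} otherwise. All the claims now follow by bounding each term separately.
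\end{proof}

Next we build two vector fields near $M$, one of them a gradient. Both push towards $M$ and both advance an angle $\Theta$. Define the tubes
\[
T(\rho,b)=\{y\in\R^7:\ 0<s(y)\le b,\ \ d(y,M)\le\rho\,s(y)\}.
\]

\begin{Lemma}\label{fields}
There are $\rho,c\in(0,1)$, a Lipschitz field $X:\R^7\to\R^7$, and functions $U,W:\R^7\to\R$ and $\Psi:\R^7\to\mathbb C$ with locally Lipschitz derivatives, such that the following holds. Put $T=T(\rho,\frac34)$, $T'=T(2\rho,\frac78)$ and $Z=-\nabla U$. Near $T'$ we have $\Psi=\exp(2\pi\mathrm i\Theta)$, where $\Theta$ is real and defined modulo $1$. At every $y\in T'$, with $s=s(y)$ and $Y\in\{X,Z\}$:
\begin{enumerate}[(i)]
\item $W=\frac12(d(y,M)^2-\rho^2s^2)$, and $\|Y\|,\|\nabla\Theta\|,\|\nabla W\|\le s/c$;
\item $\la\nabla\Theta,Y\ra\ge cs^2$, and $\la\nabla W,Y\ra\le-cs^2$ if $W>0$;
\item $\la X,e\ra\ge s/2$, and $\la Z,e\ra=-s$ if $s\ge\frac34$.
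\end{enumerate}
\end{Lemma}

\begin{proof}
\emph{The distance to $M$.} Fix a small $\rho_0\le\frac18$ and let $y\in T(\rho_0,\frac78)$. A nearest point $m\in M$ exists and satisfies $\frac78s(y)\le s(m)\le\frac98s(y)<1$. So $\nu=y-m$ is normal to $M$. By \eqref{norm} we may choose $\rho_0$ so that
\[
|\la\nu,m'-m\ra|\le\tfrac14\|m'-m\|^2\qquad\forall m'\in M.
\]
For a second such point $y'=m'+\nu'$ this gives
\[
\|m'-m\|^2\le\la y'-y,m'-m\ra+\tfrac12\|m'-m\|^2 .
\]
Hence $m$ and $\nu$ are single-valued Lipschitz functions of $y$. Furthermore,
\[
\tfrac12\|\nu'\|^2-\tfrac12\|\nu\|^2-\la\nu,y'-y\ra=\tfrac12\|\nu'-\nu\|^2-\la\nu,m'-m\ra=O(\|y'-y\|^2).
\]
Whitney's theorem gives a function $D$ on $\R^7$ with Lipschitz gradient such that $D=\frac12d(\cdot,M)^2$ and $\nabla D=\nu$ on $T(\rho_0,\frac78)$.

\emph{The angle.} For a constant $A>0$ define on $M$
\[
\Theta=t-As^2,\qquad N=s\tau^1-2As\tau^2,\qquad X_0=(2A+2)s\tau_1+s\tau_2 .
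\]
The tangential part of $e$ is $\tau^2$, and $\|\tau^2\|\ge1/\|\tau_2\|\gtrsim1$. So we can fix $A$ so large that
\begin{equation}\label{onM}
\la N,-e\ra\ge2s,\qquad\la N,X_0\ra=2s^2,\qquad\la X_0,e\ra=s\qquad\mbox{on }M.
\end{equation}
By Lemma \ref{surface}, $N$ and $X_0$ are Lipschitz. By \eqref{tang}, the pair $(\Theta,N)$ satisfies \eqref{whitney} when representatives with $|t-t'|\le\frac12$ are used. Hence the real and imaginary parts of $\Psi=\exp(2\pi\mathrm i\Theta)$, with the gradient $2\pi\mathrm i\Psi N$, satisfy the hypotheses of Whitney's theorem.

Extend $\Psi$ to $\R^7$, and compose it with a smooth map of $\mathbb C$ that equals the radial projection near the unit circle. Then $|\Psi|=1$ on a neighbourhood of the closure of $M$, which extends $\Theta$ to that neighbourhood. There $\nabla\Theta=\frac1{2\pi}\mathrm{Im}(\overline\Psi\,\nabla\Psi)$. This expression is Lipschitz on bounded sets and equals $N$ on $M$. Extend also $X_0$ to a Lipschitz field on $\R^7$.

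\emph{The fields.} For small $\rho\le\rho_0/2$ put
\[
U=\tfrac12s^2+\frac3\rho D,\qquad W=D-\tfrac12\rho^2s^2,\qquad X=X_0-\rho^{-1/2}\nabla D .
\]
Let $y=m+\nu\in T'$, so that $\|\nu\|\le2\rho s$. Then $Z=-se-3\nu/\rho$ and $\nabla W=\nu-\rho^2se$. With constants independent of $\rho$,
\[
s(m)=s+O(\rho s),\qquad\nabla\Theta(y)=N(m)+O(\rho s),\qquad X(y)=X_0(m)+O(\sqrt\rho\,s).
\]
Since $\la N(m),\nu\ra=0$, it follows from \eqref{onM} that, for small $\rho$,
\[
\la\nabla\Theta,Z\ra\ge s^2,\qquad\la\nabla\Theta,X\ra\ge s^2,\qquad\la X,e\ra\ge s/2 .
\]
If $W>0$, then $\|\nu\|>\rho s$. Using $\la X_0(m),\nu\ra=0$, we get for small $\rho$
\begin{align*}
\la\nabla W,Z\ra&\le s\|\nu\|(1-3+\rho+3\rho)\le-\rho s^2,\\
\la\nabla W,X\ra&=\la\nu,X_0(y)-X_0(m)\ra-\rho^{-1/2}\|\nu\|^2-\rho^2s\la X,e\ra\le-\tfrac12\rho^2s^2 .
\end{align*}
If $s\ge\frac34$, then $\frac9{16}<s(m)<1$. There $\tau_2=e$, so $\la\nu,e\ra=0$ and $\la Z,e\ra=-s$. Fix $\rho$, and then take $c$ small enough for (i) and (ii).
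\end{proof}

We now define the lower level map. It depends on two small numbers. We choose $\delta\in(0,1)$ first, depending only on the objects of Lemma \ref{fields}. We then choose $\theta>0$, depending on $\delta$ and $q$.

Write $x\in\R^9$ as $x=(w,h)$, where $w=(\xi,\zeta)\in\R^7\times\R$ and $h\in\R$. On $\{\zeta>0\}$ put
\[
y=\frac\xi{\delta\zeta}\in\R^7,\qquad z=\frac h{\|w\|}\in\R .
\]
These coordinates are constant on rays from the origin. The set
\[
Q=\{x:\ \zeta>0,\ \ \tfrac12\le\|x\|\le2,\ \ d(y,M)\le2,\ \ |z|\le3\}
\]
is compact. Let $\phi$ be a smooth function with compact support in $\{\zeta>0\}$ that equals $1$ near $Q$. Let $\Pi_w$ be the orthogonal projection of $\R^8$ onto $w^\perp$. Define
\begin{align*}
G(y,z)&=U(y)+\delta\big(\tfrac14z^4-\tfrac12z^2-z\,\mathrm{Re}\,\Psi(y)\big),\\
\Phi(x)&=\phi(x)\,G(y,z),\\
E_0(x)&=\phi(x)\,(1-2s(y))_+\,\big(\Pi_w(X(y),0),\ 0\big)\in\R^9 .
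\end{align*}
Extend $\Phi$ and $E_0$ by zero. Then $\Phi$, $\nabla\Phi$ and $E_0$ are bounded and Lipschitz, and they do not depend on $\theta$. Put
\[
\psi(x)=\|x\|^2-1+2\theta^3\Phi(x),\qquad\sigma=\max\{\psi,0\},\qquad\mu=\sigma^{q-1}.
\]
Let $E(x)$ be the projection of $E_0(x)$ onto the ball with centre $0$ and radius $\sqrt{\sigma(x)}$. Our problem is
\begin{equation}\label{example}
\begin{gathered}
f(x)=-\tfrac12\|x\|^2,\qquad C=\{x\in\R^9:\|x\|\le2\},\\
F(x)=\mu(x)\big(\tfrac12\nabla\psi(x)-\theta^2E(x)\big).
\end{gathered}
\end{equation}
Without the tilt $E$, the map $F$ would be the gradient of $\sigma^q/(2q)$.

\begin{Lemma}\label{mono}
For small $\theta$, the map $F$ is continuous and monotone plus on $\R^9$, the solution set is $S_0=\{\psi\le0\}$, and $(H_q)$ holds. If $q\ge2$, then $F$ is Lipschitz on $C$.
\end{Lemma}

\begin{proof}
Continuity is clear. Take two points $x,x'$ and mark the values at $x'$ by a prime. We may assume $\sigma\ge\sigma'$. If $\sigma=0$, then $F=F'=0$. Otherwise put $r=1-\sigma'/\sigma\in[0,1]$ and $\Delta=\|x-x'\|$. Then
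\[
\min\{1,q-1\}\,\mu r\le\mu-\mu'\le\max\{1,q-1\}\,\mu r .
\]
For small $\theta$ the function $\psi$ is strongly convex with modulus $1$. Weighting the two gradient inequalities by $\mu$ and $\mu'$ gives
\begin{align*}
\la\mu\nabla\psi-\mu'\nabla\psi',x-x'\ra&\ge(\mu-\mu')(\psi-\psi')+\tfrac12(\mu+\mu')\Delta^2\\
&\gtrsim\mu(\sigma r^2+\Delta^2).
\end{align*}
Next, $\|E'\|\le\sqrt\sigma$ and $\|E-E'\|\le\|E_0-E_0'\|+\sqrt\sigma-\sqrt{\sigma'}\lesssim\Delta+r\sqrt\sigma$. Hence
\[
\|\mu E-\mu'E'\|\le(\mu-\mu')\|E'\|+\mu\|E-E'\|\lesssim\mu(r\sqrt\sigma+\Delta).
\]
These constants do not depend on $\theta$. So for small $\theta$,
\begin{equation}\label{strict}
\la F-F',x-x'\ra\gtrsim\mu(\sigma r^2+\Delta^2),
\end{equation}
and $F$ is monotone plus.

For small $\theta$ the set $\{\psi\le0\}$ lies in $C$, and $F$ vanishes on it. Note that $\psi(0)=-1$. If $\psi(x)>0$, then \eqref{strict} with $x'=0$ gives $\la F(x),x\ra>0$, so $x\notin S_0$. Thus $S_0=\{\psi\le0\}$. By convexity $x/(1+\sigma)\in S_0$, so $d(x)\le2\sigma$ on $C$. Now \eqref{strict} with $x'=Px$ gives $\la F(x),x-Px\ra\gtrsim\sigma^q\gtrsim d(x)^q$.

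Finally, $\|F-F'\|\lesssim\mu(r+\Delta)$ on $C$. If $q\ge2$, then $\mu r=\sigma^{q-2}(\sigma-\sigma')\lesssim\Delta$ there.
\end{proof}

\begin{Theorem}\label{main}
Let $q>1$. For suitable $\delta$ and $\theta$, the problem \eqref{example} has the properties in Lemma \ref{mono}, and there is a nonempty open set $\Omega\subset C$ for which the following holds. Let the parameters satisfy $(H_\ve)$, $(H_\lambda)$, $\overline\lambda\le1$, $\ve_0\le\frac12$ and
\[
\sum_k\ve_k^{q/(q-1)}=\infty .
\]
Then for every $x_0\in\Omega$, Algorithm B with $\eta_k=0$ generates a unique sequence. This sequence has a nonstationary cluster point, and $f(x_k)$ has no limit.
\end{Theorem}

The bounds on $\overline\lambda$ and $\ve_0$ are a normalization. For general parameters, apply Algorithm B to $F/\overline\lambda$ and $f/(2\overline\lambda\ve_0)$. The iterates are those for $F$ and $f$ with the parameters $\lambda_k/\overline\lambda$ and $\ve_k/(2\ve_0)$.

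\begin{proof}
Let $\Omega$ be the set of points with
\[
\zeta>0,\quad\tfrac14<\mu(x)<1,\quad\tfrac14<s(y)<\tfrac34,\quad d(y,M)<\rho\,s(y),\quad|z|<2 .
\]
It is open. It is nonempty because $\mu$ takes every positive value on each ray from the origin. For small $\theta$, the condition $0<\mu(x)\le1$ implies $\frac12<\|x\|<2$. In particular $\Omega\subset C$.

The map $x\mapsto(1-\lambda_k\ve_k)x+\lambda_kF(x)$ is continuous and strongly monotone. So a step of Algorithm B has a unique solution, and so does the equation
\begin{equation}\label{step}
x_k=\gamma x_{k+1}+\lambda_k\mu v,\qquad\gamma=1+\lambda_k(\mu-\ve_k),\qquad v=\theta^3\nabla\Phi-\theta^2E,
\end{equation}
where $\mu$ and $v$ are evaluated at $x_{k+1}$. The two solutions agree if the latter lies in $C$. We therefore define the sequence by \eqref{step}, write $\zeta_k,y_k,z_k$ for the coordinates of $x_k$, and put $s_k=s(y_k)$. Steps 1 to 3 prove by induction that
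\begin{equation}\label{ind}
\zeta_k>0,\qquad\ve_k/2\le\mu(x_k)\le1,\qquad y_k\in T,\qquad|z_k|\le2 .
\end{equation}
This holds for $k=0$. Assume it for $k$, and note that $\gamma\ge\frac12$ and $\|v\|=O(\theta^2)$.

\medskip
\noindent{\bf Step 1: the radial motion.} Suppose that $\mu<\ve_k/2$. We have
\[
x_{k+1}-x_k=\frac{\lambda_k}\gamma\big[(\ve_k-\mu)x_k-\mu v\big].
\]
Since $\ve_k-\mu>\mu$, this vector has positive inner product with $\nabla\psi(x_k)=2x_k+O(\theta^3)$. By convexity $\psi(x_{k+1})>\psi(x_k)$. So $\mu\ge\mu(x_k)\ge\ve_k/2$, a contradiction.

Suppose that $\mu>1$. Then $\mu-\ve_k\ge\mu/2$ and $\|x_{k+1}\|\ge1$. So the vector $x_k-x_{k+1}=\lambda_k[(\mu-\ve_k)x_{k+1}+\mu v]$ has positive inner product with $\nabla\psi(x_{k+1})$. This gives $\mu(x_k)>\mu>1$, again a contradiction. Hence
\begin{equation}\label{mu}
\ve_{k+1}/2\le\ve_k/2\le\mu\le1 .
\end{equation}
It follows that $\frac12<\|x_{k+1}\|<2$, that $\gamma\le2$, and that $\|\gamma x_{k+1}-x_k\|=O(\theta^2)$. Since $y$ and $z$ are constant on rays, $x_{k+1}\in Q$ for small $\theta$.

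\medskip
\noindent{\bf Step 2: the coordinate $y$.} Write $y=y_{k+1}$ and $s=s_{k+1}$. Apply to \eqref{step} the linear map
\[
\Lambda(\xi,\zeta,h)=\xi-\delta\zeta y .
\]
It annihilates $(w_{k+1},0)$ and the last unit vector of $\R^9$, and hence also $x_{k+1}$ and $\nabla z(x_{k+1})$. Direct computation gives
\[
\Lambda x_k=\delta\zeta_k(y_k-y),\qquad\Lambda\nabla\Phi=\frac{(I+\delta^2yy^\top)\nabla_yG}{\delta\zeta_{k+1}},\qquad\Lambda E=\omega X(y).
\]
Here $0\le\omega\le(1-2s)_+$, with equality on the right if $\|X(y)\|\le\sqrt{\sigma(x_{k+1})}$. Therefore
\begin{equation}\label{ystep}
y-y_k=-a\,(I+\delta^2yy^\top)\nabla_yG(y,z_{k+1})+b\,X(y),
\end{equation}
where
\[
a=\frac{\theta^3\lambda_k\mu}{\delta^2\zeta_k\zeta_{k+1}},\qquad b=\frac{\theta^2\lambda_k\mu\,\omega}{\delta\zeta_k}.
\]
For fixed $\delta$, the sum $a+b$ tends to $0$ with $\theta$, uniformly in $k$, $x_0$ and the parameters. In the rest of this step the implied constants depend on neither $\delta$ nor $\theta$.

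The maps $\nabla U$, $\nabla\Psi$ and $X$ are Lipschitz on bounded sets, and they have size $O(s_k)$ at $y_k$. So \eqref{ystep} gives $\|y-y_k\|\lesssim(a+b)(s_k+\|y-y_k\|)$. For small $\theta$ we get $\|y-y_k\|\lesssim(a+b)s_k$, and the segment $[y_k,y]$ lies in $T'$. Lemma \ref{fields} now applies at $y$, and \eqref{ystep} becomes
\begin{equation}\label{ystep2}
y-y_k=a\big(Z(y)+O(\delta s)\big)+b\,X(y),\qquad\|y-y_k\|\lesssim(a+b)s .
\end{equation}
Lift $\Theta$ continuously along the segments $[y_k,y_{k+1}]$, and let $\Theta_k\in\R$ be its value at $y_k$. Taylor's formula at $y$ and Lemma \ref{fields}(i),(ii) give
\begin{equation}\label{angle}
\Theta_{k+1}-\Theta_k\ge(a+b)s^2\big(c-O(\delta)-O(a+b)\big)\ge\tfrac c2\,a\,s^2,
\end{equation}
provided that first $\delta$ and then $\theta$ is small.

If $W(y)>0$, the same computation gives $W(y)<W(y_k)\le0$, which is impossible. If $s>\frac34$, then $b=0$, and \eqref{ystep2} with Lemma \ref{fields}(iii) gives $s<s_k\le\frac34$, which is also impossible. Thus $y_{k+1}\in T$.

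\medskip
\noindent{\bf Step 3: the coordinate $z$.} From now on $\delta$ is fixed. The vector $\nabla z$ lies in the span of $(w,0)$ and the last unit vector. So it is orthogonal to $E$ and to the gradients of the components of $y$. Also $\|\nabla z\|\ge\frac12$ on $Q$. Expanding $z$ at $\gamma x_{k+1}$ and using \eqref{step}, we get
\[
z_k-z_{k+1}=\lambda_k\mu\Big(\gamma^{-1}\theta^3\,\|\nabla z(x_{k+1})\|^2\,\partial_zG(y_{k+1},z_{k+1})+O(\theta^4)\Big).
\]
Here $\partial_zG=\delta(z_{k+1}^3-z_{k+1}-\cos2\pi\Theta_{k+1})$. If $z_{k+1}>2$, then $\partial_zG\ge5\delta$. For small $\theta$ this gives $z_k>z_{k+1}>2$, contrary to \eqref{ind}. The case $z_{k+1}<-2$ is symmetric. This completes the induction.

\medskip
\noindent{\bf Step 4: infinitely many turns.} Put
\[
\underline s_k=\frac c4\Big(\frac{\ve_k}2\Big)^{1/(2q-2)}\le\frac14 .
\]
Suppose that $s=s_{k+1}<\underline s_k$. By \eqref{mu}, $\|X(y_{k+1})\|\le s/c\le\sqrt{\sigma(x_{k+1})}$, so $\omega\ge\frac12$. The ratio $b/a=\omega\delta\zeta_{k+1}/\theta$ is then large for small $\theta$. By \eqref{ystep2} and Lemma \ref{fields}(iii),
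\[
s_{k+1}-s_k\ge\big(b/2-O(a)\big)s>0 .
\]
So in every case $s_{k+1}\ge\min\{s_k,\underline s_k\}$. Since $s_0>\frac14$ and $\underline s_k$ is nonincreasing, $s_{k+1}\ge\underline s_k$ for all $k$. By \eqref{mu} we also have $a\ge\theta^3\underline\lambda\ve_k/(8\delta^2)$. Hence \eqref{angle} gives a constant $c'>0$, independent of $k$, with
\[
\Theta_{k+1}-\Theta_k\ge c'\ve_k^{1+1/(q-1)}=c'\ve_k^{q^*}.
\]
Therefore $\Theta_k$ increases to $+\infty$. By Lemma \ref{feas}, the increments of $\Theta_k$ and of $z_k$ tend to $0$.

\medskip
\noindent{\bf Step 5: a nonstationary cluster point.} Every cluster point $\bar x$ lies in $Q$, and $\psi(\bar x)=0$ by Lemma \ref{feas} and \eqref{ind}. If $\bar x$ is stationary, then $\bar x=-\nabla f(\bar x)$ is a nonnegative multiple of $\frac12\nabla\psi(\bar x)=\bar x+\theta^3\nabla\Phi(\bar x)$. Near $Q$ the function $\Phi$ is constant on rays, so $\nabla\Phi(\bar x)\perp\bar x$. It follows that $\nabla\Phi(\bar x)=0$, and hence $\partial_zG=0$ at $\bar x$.

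Suppose that all cluster points are stationary. Then
\begin{equation}\label{cubic}
z_k^3-z_k-\cos2\pi\Theta_k\to0 .
\end{equation}
Let $j$ be a large integer, and consider the consecutive indices $k$ with $j-\frac12\le\Theta_k\le j$. Along them $\cos2\pi\Theta_k$ increases from $-1+o(1)$ to $1-o(1)$, where $o(1)$ refers to $j\to\infty$. By \eqref{cubic}, $z_k$ starts below $-1$ and ends above $1$. Its increments tend to $0$, so it equals $-\frac12+o(1)$ at one of these indices and $\frac12+o(1)$ at a later one. By \eqref{cubic}, the cosine equals $\frac38+o(1)$ at the first of these two indices and $-\frac38+o(1)$ at the second. This contradicts its being increasing.

So some cluster point is not stationary. By Lemma \ref{env}, neither $V(x_k)$ nor $f(x_k)$ converges.
\end{proof}

\section{Conclusion}

For a weakly convex objective, a compact feasible set and growth of order $q>1$, the cost of avoiding the dual gap function is exactly the condition $\sum\ve_k^{q/(q-1)}<\infty$. When this condition holds, the monotone plus assumption is unnecessary. When it fails, that assumption does not help. On the problem \eqref{example}, with the same parameters and the same starting point, the dual gap scheme succeeds and the direct scheme does not. The example concerns asymptotic behaviour, and we make no claim about how often it occurs in practice. We leave three questions open.
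\begin{enumerate}
\item What is the least dimension in which the summability condition is necessary? We have not tried to reduce the dimension $9$.
\item Does the same threshold govern explicit methods, such as the regularized extragradient method?
\item How far can H\"olderian growth be weakened in Theorem \ref{gap} while all parameters satisfying $(H_\ve)$ remain admissible?
\end{enumerate}

\end{document}
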